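\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\X}{\mathsf{X}}
\DeclareMathOperator{\F}{\mathsf{F}}
\DeclareMathOperator{\G}{\mathsf{G}}
\DeclareMathOperator{\U}{\mathsf{U}}
\DeclareMathOperator{\Y}{\mathsf{Y}}
\DeclareMathOperator{\On}{\mathsf{O}}
\DeclareMathOperator{\Hi}{\mathsf{H}}
\DeclareMathOperator{\Si}{\mathsf{S}}
\DeclareMathOperator{\N}{\mathsf{N}}
\DeclareMathOperator{\op}{\mathsf{op}}
\newcommand{\Ops}{\mathcal{T}}
\newcommand{\NLTL}{\mathsf{NLTL}}
\newcommand{\pLTL}{\mathsf{pLTL}}
\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\best}{\mathsf{best}}
\newcommand{\cmp}{\mathsf{cmp}}
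\newcommand{\snd}{\mathit{snd}}
\newcommand{\cpl}{\mathit{cpl}}
\newcommand{\ask}{\mathit{ask}}
\newcommand{\fin}{\mathit{end}}
\newcommand{\fst}{\mathit{fst}}
\newcommand{\lst}{\mathit{lst}}
\newcommand{\same}{\mathit{same}}
\newcommand{\orig}{\mathit{orig}}
\newcommand{\hit}{\mathit{hit}}

\title{Tight Bounds for Translations From LTL\\ with Past and Now to LDBA and DPA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lidell and Piterman translate linear temporal logic with past into limit-deterministic B\"uchi automata (LDBA) and deterministic parity automata (DPA) with $2^{2^{O(n)}}$ states, where $n$ counts distinct atomic and temporal subformulae. They suggest adding the ``now'' operator next. We determine the worst-case cost of this extension for every choice of the temporal operators that may have ``now'' in their scope. Allowing ``eventually'' keeps LDBA at $2^{2^{\Theta(n)}}$ states, but raises DPA to $2^{2^{\Theta(n^2)}}$. Allowing also ``next'' or ``yesterday'' gives $2^{2^{\Theta(n^2)}}$ and $2^{2^{\Theta(n^3)}}$, respectively. Allowing ``until'', or ``eventually'' together with ``since'' or with ``now'' itself, makes both types of automata triply exponential. Realizability and model checking of Markov decision processes are 3EXPTIME-complete in these last cases, and 2EXPTIME-complete in all others.
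\end{abstract}

\section{Introduction}

Many algorithms for linear temporal logic ($\LTL$)~\cite{Pnu77} begin by turning a formula into an $\omega$-automaton. Reactive synthesis commonly uses deterministic parity automata (DPA), and the analysis of Markov decision processes (MDPs) uses limit-deterministic B\"uchi automata (LDBA). Both translations are doubly exponential in the worst case~\cite{KV05,KR10,SEJK16}. Past operators make the logic exponentially more succinct~\cite{LMS02}, yet they do not raise this cost. Building on~\cite{EKS20,EKRS22,ALP24}, Lidell and Piterman~\cite{LP26} give a direct translation from $\LTL$ with past ($\pLTL$) to LDBA with $2^{2^{O(n)}}$ states, and from there to DPA within the same bound. Here $n$ is the number of distinct atomic and temporal subformulae. They close by proposing to carry their treatment of the past over to the ``now'' operator.

The operator $\N$ (``now'') of Laroussinie and Schnoebelen~\cite{LS95} makes the current position the origin of time. The standard example $\G(\mathit{reset} \to \N\G(\mathit{alarm} \to \On \mathit{fault}))$ says that an alarm must be justified by a fault that does not precede the latest reset. Laroussinie, Markey and Schnoebelen~\cite{LMS02} showed that the resulting logic $\NLTL$ is exponentially more succinct than $\pLTL$, and that its satisfiability and model checking problems are EXPSPACE-complete. In branching time, Weber~\cite{Web09} classified satisfiability for extensions of CTL with $\N$, and Kara et al.~\cite{KWLS09} proved 3EXPTIME-completeness for a related hybrid logic.

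In this paper we determine how far the bounds of~\cite{LP26} extend to $\NLTL$. The answer depends on which operators stand \emph{above} $\N$ in the syntax tree. For a set $\Ops \subseteq \{\X,\F,\U,\Y,\On,\Si,\N\}$, let $\NLTL[\Ops]$ consist of the formulae in which only Boolean connectives and operators from $\Ops$ have an $\N$ in their scope. Subformulae without $\N$ are unrestricted, so each of these logics contains $\pLTL$. Every set $\Ops$ belongs to exactly one of the four classes in Table~\ref{tab:main}, which lists our results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|l|c|c|c}
Class & Operators $\Ops$ above $\N$ & LDBA & DPA & Realizability, MDPs \\ \hline
I & neither $\F$ nor $\U$ & $2^{2^{\Theta(n)}}$ & $2^{2^{\Theta(n)}}$ & 2EXPTIME \\
II & $\{\F\}$ or $\{\F,\On\}$ & $2^{2^{\Theta(n)}}$ & $2^{2^{\Theta(n^2)}}$ & 2EXPTIME \\
III & as in II, plus $\X$, $\Y$, or both & $2^{2^{\Theta(n^2)}}$ & $2^{2^{\Theta(n^3)}}$ & 2EXPTIME \\
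IV & includes $\{\U\}$, $\{\F,\Si\}$, or $\{\F,\N\}$ & $2^{2^{2^{\Theta(n)}}}$ & $2^{2^{2^{\Theta(n)}}}$ & 3EXPTIME
\end{tabular}
\caption{Worst-case numbers of states for formulae of $\NLTL[\Ops]$ with at most $n$ distinct atomic and temporal subformulae. Both decision problems are complete for the complexity class shown.}
\label{tab:main}
\end{table}

Thus the LDBA bound of~\cite{LP26} extends to Classes I and II and no further, while the DPA bound extends to Class I only. In Classes II and III the automata remain doubly exponential, but the passage from LDBA to DPA is no longer free: it raises the degree of the top exponent. This effect depends on repeated subformulae being counted once, as they are in~\cite{LP26}. For formulae of \emph{length} $\ell$, we show that Classes I--III all admit automata with $2^{2^{O(\ell)}}$ states, whereas Class IV remains triply exponential.

The $2^{2^{\Omega(n)}}$ lower bounds and the 2EXPTIME-hardness in the table are inherited from $\LTL$, and the upper bounds for Class IV are implicit in~\cite{LMS02}. The main contributions are the bounds for Classes II and III and the lower bounds for Class IV, which to our knowledge are new.

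Section~\ref{sec:prelim} fixes notation and recalls standard constructions. Section~\ref{sec:origin} shows how to evaluate $\N$ near a marked position. We construct LDBA in Section~\ref{sec:ldba} and DPA in Section~\ref{sec:dpa}, and prove matching lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:complexity} treats the two decision problems, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]$ for $\{1,\dots,n\}$.

\subsection{Infinite Words and $\omega$-automata}

For a word $w = \sigma_0\sigma_1\dots$, we denote by $w_t$ the suffix starting at position $t$ and by $w_{0t}$ the prefix of length $t$. A \emph{labelling} with $g$ tracks is a word $x$ over $\{0,1\}^g$. We identify its tracks $x^1,\dots,x^g$ with fresh propositions, and write $(w,x)$ for the combined word over $\Sigma \times \{0,1\}^g$.

A non-deterministic B\"uchi automaton (NBA) $(Q,Q_0,\delta,\alpha)$ accepts a word if some run on it visits $\alpha \subseteq Q$ infinitely often. It is an LDBA if there is a set $Q_d \supseteq \alpha$ in which every state has exactly one successor for each letter, and this successor lies in $Q_d$. A DPA assigns a priority to each state, and accepts if the least priority seen infinitely often is even. Following~\cite{ALP24,LP26}, we use cascades of a \emph{bed automaton}, which has no acceptance condition, and a \emph{runner automaton}. Our bed automaton is deterministic, and a runner reads each letter together with the state that the bed automaton is in just before that letter.

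\begin{lemma}[\cite{Pit07,RDP20}]
\label{lem:bool}
A Boolean combination of $j$ languages, each recognized by an NBA with at most $m$ states, is recognized by a DPA with $2^{O(jm\log(jm))}$ states and $O(jm)$ priorities.
\end{lemma}

The DPA is obtained by determinizing each NBA~\cite{Pit07}, taking the product, and keeping a latest appearance record of the $O(jm)$ pairs of an automaton and a priority~\cite{RDP20}. We also need a small variation of the usual conversion of DPA to LDBA, which is the case $g=0$ below.

\begin{lemma}
\label{lem:project}
Let $\mathcal{D}$ be a DPA with $s$ states over $\Sigma\times\{0,1\}^g$. The set of words $w$ such that $\mathcal{D}$ accepts $(w,x)$ for some eventually constant $x$ is recognized by an LDBA with $O(2^g s^2)$ states.
\end{lemma}
\begin{proof}
The LDBA guesses $x$ and simulates $\mathcal{D}$. At some point it commits to a vector $\lambda\in\{0,1\}^g$ and an even priority $c$ of $\mathcal{D}$. From then on it supplies $\lambda$ at every step, and moves to a rejecting sink if it sees a priority below $c$. The accepting states are those of priority $c$ after the commitment.
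\end{proof}

\subsection{Linear Temporal Logic with Past and Now}

The formulae of $\NLTL$ are given by
\[
\varphi \Coloneqq \top \mid p \mid \neg\varphi \mid \varphi\land\varphi \mid \X\varphi \mid \F\varphi \mid \varphi\U\varphi \mid \Y\varphi \mid \On\varphi \mid \varphi\Si\varphi \mid \N\varphi,
\]
where $p$ is a proposition. Letters are sets of propositions, and the temporal operators have the following semantics:
\begin{align*}
(w,t)&\models \X\psi &&\text{iff}\quad (w,t+1)\models\psi,\\
(w,t)&\models \Y\psi &&\text{iff}\quad t>0 \text{ and } (w,t-1)\models\psi,\\
(w,t)&\models \psi\U\xi &&\text{iff}\quad \xi \text{ holds at some } s\ge t \text{ and } \psi \text{ holds throughout } [t,s),\\
(w,t)&\models \psi\Si\xi &&\text{iff}\quad \xi \text{ holds at some } s\le t \text{ and } \psi \text{ holds throughout } (s,t],\\
(w,t)&\models \N\psi &&\text{iff}\quad (w_t,0)\models\psi.
\end{align*}
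The formulae $\F\psi$ and $\On\psi$ have the meaning of $\top\U\psi$ and $\top\Si\psi$. We abbreviate $\neg\F\neg\psi$ by $\G\psi$ and $\neg\On\neg\psi$ by $\Hi\psi$. The other derived operators of~\cite{LP26} are each expressible by a single $\U$, $\Si$, or $\Y$ and Boolean connectives. We write $w\models\varphi$ for $(w,0)\models\varphi$, $\Lang(\varphi)$ for the set of such words, and $\equiv_i$ for equality of languages. The formulae without $\N$ make up $\pLTL$.

The \emph{size} $|\varphi|$ is the number of distinct subformulae that are propositions or are rooted with a temporal operator, including $\N$. Up to a constant factor, this is the measure of~\cite{LP26}. The \emph{length} $\len(\varphi)$ is the number of nodes of the syntax tree.

\begin{lemma}[\cite{LPZ85,VW94}]
\label{lem:tableau}
Every $\pLTL$ formula $\varphi$ has an equivalent NBA with $2^{O(|\varphi|)}$ states.
\end{lemma}

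\begin{definition}[Operators above now]
A temporal operator is \emph{above} $\N$ in $\varphi$ if it is the root of a subformula of $\varphi$ one of whose arguments contains $\N$. The logic $\NLTL[\Ops]$ consists of the formulae in which every operator above $\N$ belongs to $\Ops$.
\end{definition}

For example, the alarm property from the introduction belongs to $\NLTL[\{\F\}]$. If $\U\in\Ops$, we read $\F\psi$ as $\top\U\psi$ where necessary.

\section{Encoding the Origin of Time}
\label{sec:origin}

It is expensive to evaluate $\N\psi$ at all positions, since each position has its own view of the past. It is cheap to evaluate it at one position, which can be marked by a proposition. In this section we show that this remains cheap for a window of adjacent positions, and even for infinitely many such windows chosen by the automaton.

\begin{definition}[Local formulae]
A formula is \emph{local} if it belongs to $\NLTL[\{\X,\Y\}]$. It has \emph{reach} $k\ge1$ if every occurrence of $\N$ lies below fewer than $k$ occurrences of $\X$ and $\Y$.
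\end{definition}

Let $\#$ be a fresh proposition, and let $w^{[t]}$ be $w$ with $\#$ added at position $t$ only.

\begin{lemma}
\label{lem:mark}
Let $\beta$ be a local formula of reach $k$. There is a $\pLTL$ formula $\hat\beta$ such that, for all $w$ and $t$, we have $(w,t)\models\beta$ iff $w^{[t]}\models\hat\beta$. Its size is $O(k|\beta|)$, and also $O(\len(\beta))$.
\end{lemma}
\begin{proof}
For an integer $d$, let $o_d \coloneqq \Y^d\#$ if $d\ge0$ and $o_d\coloneqq\X^{-d}\#$ otherwise. If $t+d\ge0$, then $o_d$ holds in $w^{[t]}$ exactly at $t+d$. Given a $\pLTL$ formula $\psi$, obtain $\psi^{(d)}$ by applying the replacements
\[
\Y\xi \mapsto \neg o_d\land\Y\xi,\qquad
\On\xi\mapsto(\neg o_d)\Si\xi,\qquad
\xi\Si\zeta\mapsto(\neg o_d\land\xi)\Si\zeta
\]
to all of its past subformulae. These stop the past operators from looking beyond $t+d$. By induction on $\psi$, for every $s\ge0$, the formula $\psi^{(d)}$ holds in $w^{[t]}$ at $t+d+s$ iff $(w_{t+d},s)\models\psi$.

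For local $\gamma$, define $\gamma\langle d\rangle$ as follows. If $\gamma$ contains no $\N$, then $\gamma\langle d\rangle\coloneqq\gamma$. Otherwise the rewriting commutes with Boolean connectives, and
\[
(\X\gamma)\langle d\rangle\coloneqq\X(\gamma\langle d+1\rangle),\qquad
(\Y\gamma)\langle d\rangle\coloneqq\Y(\gamma\langle d-1\rangle),\qquad
(\N\psi)\langle d\rangle\coloneqq\psi^{(d)}.
\]
By induction, whenever $t+d\ge0$, we have $(w,t+d)\models\gamma$ iff $(w^{[t]},t+d)\models\gamma\langle d\rangle$. We take $\hat\beta\coloneqq\F(\#\land\beta\langle0\rangle)$.

Only offsets with $|d|<k$ occur, so each subformula of $\beta$ has $O(k)$ rewritten versions. Also, each node of the syntax tree is rewritten once. For the least possible $k$, the formulae $o_d$ add $O(k)$ subformulae, and $k\le\len(\beta)$. Both size bounds follow.
\end{proof}

The next lemma uses the familiar device of merging runs, which goes back to McNaughton~\cite{McN66}.

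\begin{lemma}
\label{lem:infinite}
Let $\mathcal{B}$ be an NBA with $m$ states. The set of words $w$ such that $\mathcal{B}$ accepts $w^{[t]}$ for infinitely many $t$ is recognized by an NBA with $O(m^3)$ states.
\end{lemma}
\begin{proof}
Fix $w$. A \emph{path} is a sequence of states, indexed by consecutive times, that follows the transitions of $\mathcal{B}$ on the corresponding letters of $w$. A \emph{bridge} is a finite sequence of the same kind, except that exactly one of the letters is marked. We claim that $w$ is in the set iff there are
\begin{enumerate}
\item an infinite path $\pi$ that starts in an initial state at time $0$,
\item an infinite path $\rho$, starting at any time, that visits accepting states infinitely often, and
\item infinitely many bridges from $\pi$ to $\rho$, occupying disjoint time intervals.
\end{enumerate}
An NBA with $O(m^3)$ states can guess $\pi$, $\rho$, and one bridge at a time, so the claim suffices.

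Given these objects, following $\pi$, then a bridge, and then $\rho$ yields an accepting run on some $w^{[t]}$. Different bridges give different $t$.

Conversely, choose an accepting run $\eta^t$ on $w^{[t]}$ for infinitely many $t$. By compactness, these runs converge pointwise along some infinite set $T$ of indices, and the limit $\pi$ is as in 1. Call two runs \emph{close} if they agree at infinitely many times. Among any $m+1$ runs, two are close. Hence a maximal set of indices in $T$ whose runs are pairwise not close is finite, and it contains some $t_0$ such that $\eta^{t_0}$ is close to $\eta^t$ for infinitely many $t\in T$. Let $\rho$ be the part of $\eta^{t_0}$ from time $t_0+1$ on. For any time $s>t_0$, we can choose one of these $t$ with $t>s$ such that $\eta^t$ agrees with $\pi$ at time $s$. Following $\eta^t$ from $s$ until it agrees with $\rho$ at a time after $t$ gives a bridge. Since $s$ can be arbitrarily large, 3 holds.
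\end{proof}

\begin{lemma}
\label{lem:local}
Let $\beta$ be a local formula of reach $k$. Each of $\beta$, $\F\beta$, and $\G\F\beta$ has an equivalent NBA whose number of states is $2^{O(k|\beta|)}$, and also $2^{O(\len(\beta))}$.
\end{lemma}
\begin{proof}
Take the NBA for $\hat\beta$ from Lemma~\ref{lem:tableau}. For $\beta$, place the mark at position $0$. For $\F\beta$, guess its position. For $\G\F\beta$, apply Lemma~\ref{lem:infinite}.
\end{proof}

\section{From $\NLTL$ to LDBA}
\label{sec:ldba}

\subsection{The Two Extreme Classes}

In Classes I and IV it suffices to construct a DPA, because Lemma~\ref{lem:project} turns it into an LDBA of quadratic size.

\begin{proposition}
\label{prop:classI}
If $\F,\U\notin\Ops$, then every $\varphi\in\NLTL[\Ops]$ of size $n$ has an equivalent DPA with $2^{2^{O(n)}}$ states and $2^{O(n)}$ priorities.
\end{proposition}
\begin{proof}
Consider statements $(w_s,t-s)\models\gamma$, where $s\le t$ and $\gamma$ is a subformula of $\varphi$. If $\gamma$ is rooted with a Boolean connective or one of $\X,\Y,\On,\Si,\N$, the statement is a finite Boolean combination of such statements about the arguments of $\gamma$. Only $\X$ increases $t$, and it does so by one. Hence $w\models\varphi$ is a Boolean combination of $O(n^3)$ statements in which $s\le t\le n$ and $\gamma$ is a proposition or a temporal subformula without $\N$. Each of them defines a language $\Sigma^s\cdot\Lang(\X^{t-s}\gamma)$, which has an NBA with $2^{O(n)}$ states. Now apply Lemma~\ref{lem:bool}.
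\end{proof}

For completeness, we include a proof of the general upper bound.

\begin{proposition}[cf.~\cite{LMS02}]
\label{prop:general}
Every $\NLTL$ formula $\varphi$ of size $n$ has an equivalent DPA with $2^{2^{2^{O(n)}}}$ states and $2^{2^{O(n)}}$ priorities.
\end{proposition}
\begin{proof}
Let $\N\psi_1,\dots,\N\psi_g$ be the subformulae rooted with $\N$, listing inner ones first. Let $\gamma'$ be $\gamma$ with each outermost $\N\psi_i$ replaced by $x^i$. The truth of $\N\psi_i$ at a position does not depend on where the origin is. By induction on $i$, exactly one labelling $x$ of $w$ therefore makes every suffix of $(w,x)$ satisfy $\bigwedge_i(x^i\leftrightarrow\psi_i')$, namely the one that records the truth values of the formulae $\N\psi_i$. For this labelling, $(w,x)\models\varphi'$ iff $w\models\varphi$.

An NBA with $2^{O(n)}$ states recognizes the words $(w,x)$ that violate $\varphi'$ or have a suffix violating the conjunction. We complement it by Lemmas~\ref{lem:bool} and~\ref{lem:project} (with no tracks), and then project away $x$. The result is an NBA for $\varphi$ with $2^{2^{O(n)}}$ states, to which we apply Lemma~\ref{lem:bool} again.
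\end{proof}

\subsection{The Idea Behind the Construction}
\label{sec:setup}

For the rest of this section and the next, fix $\varphi\in\NLTL[\{\F,\On,\X,\Y\}]$ of size $n$. Let $k\coloneqq1$ if neither $\X$ nor $\Y$ is above $\N$, and $k\coloneqq n+1$ otherwise.

A formula $\F\gamma$ or $\On\gamma$ changes its truth value at most once along a word, so an LDBA can guess its values. This observation is also behind the small automata known for unary fragments without $\N$~\cite{BLW13,KiV15}. Here it allows us to reduce everything to local formulae.

Let $\theta_1,\dots,\theta_g$ be the subformulae of $\varphi$ that contain $\N$ and are rooted with $\F$ or $\On$, listing inner ones first. Write $\theta_i=\op_i\gamma_i$, and let $\gamma_{g+1}\coloneqq\varphi$. For $i\in[g+1]$, obtain $\beta_i$ from $\gamma_i$ by replacing each outermost $\theta_j$ by $x^j$. Then $\beta_i$ is local, has reach $k$ and size $O(n)$, and mentions only tracks $x^j$ with $j<i$.

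The \emph{true labelling} of $w$ records on track $i\in[g]$ the positions where $\theta_i$ holds. If the first $i-1$ tracks of $x$ are those of the true labelling, then $\beta_i$ holds in $(w,x)$ exactly where $\gamma_i$ holds in $w$. We express soundness and completeness of track $i$ by
\[
\snd_i\coloneqq\G(x^i\to\op_i\beta_i),\qquad \cpl_i\coloneqq\G(\op_i\beta_i\to x^i).
\]

\begin{lemma}
\label{lem:checks}
Each of $\snd_i$ and $\neg\cpl_i$ has an equivalent NBA whose number of states is $2^{O(kn)}$, and also $2^{O(\len(\beta_i))}$.
\end{lemma}
\begin{proof}
For a proposition $p$ we have
\begin{align*}
\G(p\to\F\beta)&\equiv_i \G\neg p\ \lor\ \F(\beta\land\X\G\neg p)\ \lor\ \G\F\beta,
&\neg\G(\F\beta\to p)&\equiv_i\F(\beta\land\On\neg p),\\
\G(p\to\On\beta)&\equiv_i \G\neg p\ \lor\ \F(\beta\land\neg\Y\On p),
&\neg\G(\On\beta\to p)&\equiv_i\F(\beta\land\F\neg p).
\end{align*}
For $\beta=\beta_i$ and $p=x^i$, Lemma~\ref{lem:local} applies to every disjunct on the right-hand sides.
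\end{proof}

\subsection{Constructing the LDBA}

\begin{theorem}
\label{thm:ldba}
Every $\varphi\in\NLTL[\Ops]$ of size $n$ has an equivalent LDBA with $2^{2^{O(n)}}$ states if $\Ops$ is in Class II, and with $2^{2^{O(n^2)}}$ states if $\Ops$ is in Class III.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:local}, \ref{lem:checks} and~\ref{lem:bool}, the formula $\beta_{g+1}\land\bigwedge_{i\in[g]}(\snd_i\land\cpl_i)$ has a DPA with $2^{2^{O(kn)}}$ states. By induction on the tracks, this DPA accepts $(w,x)$ iff $x$ is the true labelling and $w\models\varphi$. The true labelling is eventually constant, so Lemma~\ref{lem:project} gives an LDBA for $\varphi$ with $2^{2^{O(kn)}}$ states.
\end{proof}

\section{From $\NLTL$ to DPA}
\label{sec:dpa}

A general determinization of the LDBA above would add a third exponential. To avoid this, we drop the completeness checks, for which Lemma~\ref{lem:checks} provides NBA only after negation. The true labelling can still be recovered, because it is the \emph{greatest} sound labelling in a suitable order. We show that a DPA can test a bit of the greatest labelling accepted by an NBA at the price of one exponential.

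\subsection{Ordering the Labellings}

\begin{definition}[Order and verdict]
Let $x$ and $y$ be labellings with $h$ tracks and of the same finite or infinite length. The vector $\cmp(x,y)\in\{<,=,>\}^h$ compares them track by track, each track lexicographically with $0<1$. We write $x\prec y$ if the first entry of $\cmp(x,y)$ other than $=$ is $<$. The \emph{verdict} of an infinite labelling is the first bit of its last track.
\end{definition}

The order $\prec$ is total on labellings of a given length, and it has the following properties.
\begin{enumerate}
\item[(a)] If $x\prec y$ are finite, then $xz\prec yz$ for every finite or infinite $z$.
\item[(b)] If $x\prec y$ are infinite, then $x_{0t}\prec y_{0t}$ for all sufficiently large $t$.
\item[(c)] For finite $x,y$ and letters $a,a'$, the vector $\cmp(xa,ya')$ is determined by $\cmp(x,y)$, $a$, and $a'$.
\end{enumerate}

Pruning runs by a lexicographic order is a known technique in determinization and complementation~\cite{MS95,FKVW13}. With several tracks, the order of two prefixes can be reversed by later letters. We therefore store all track-wise comparisons, and identify the greatest labelling by a limit of ranks.

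\begin{lemma}
\label{lem:lex}
Let $\mathcal{A}$ be an NBA with $m$ states over $\Sigma\times\{0,1\}^h$. Assume that for every word $w$ there is a $\prec$-greatest labelling $\bar x$ such that $\mathcal{A}$ accepts $(w,\bar x)$. Then the set of words $w$ for which $\bar x$ has verdict $1$ is recognized by a DPA with $2^{O(hm^3)}$ states and $O(m^2)$ priorities.
\end{lemma}
\begin{proof}
\emph{The bed automaton.} Fix $w=\sigma_0\sigma_1\dots$. Let $R_t$ be the set of states that $\mathcal{A}$ can reach on $w_{0t}$ with some labelling. For $q\in R_t$, let $\best_t(q)$ be the greatest labelling with which $q$ can be reached. By (a),
\[
\best_{t+1}(q')=\max\big\{\best_t(q)\,a \;\big|\; q\in R_t,\ a\in\{0,1\}^h,\ q'\in\delta(q,(\sigma_t,a))\big\}.
\]
Call a transition $(q,(\sigma_t,a),q')$ \emph{tight} at time $t$ if it attains this maximum. The \emph{rank} of $q\in R_t$ at time $t$ is the number of $q'\in R_t$ with $\best_t(q)\prec\best_t(q')$.

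At time $t$, the bed automaton stores $R_t$ and the vectors $\cmp(\best_t(q),\best_t(q'))$ for all $q,q'\in R_t$. This information determines the ranks. By (c), together with $\sigma_t$ it also determines the tight transitions and the information for time $t+1$. Hence the bed automaton is deterministic and has at most $2^m3^{hm^2}$ states.

\emph{The runners.} For $0\le j<m$ and $b\in\{0,1\}$, let $\mathcal{R}_{j,b}$ be a runner NBA that guesses a labelling with verdict $b$ and a run of $\mathcal{A}$ on it that uses only tight transitions. It checks that the run is accepting and is infinitely often in a state of rank at most $j$. This takes $O(m)$ states.

A run $q_0q_1\dots$ on $(w,x)$ uses only tight transitions iff $x_{0t}=\best_t(q_t)$ for all $t$. Let $\bar q_0\bar q_1\dots$ be an accepting run on $(w,\bar x)$. If $\bar x_{0t}\prec\best_t(\bar q_t)$ for some $t$, then $\mathcal{A}$ also accepts $w$ with the labelling $\best_t(\bar q_t)\,\bar x_t$. By (a), this labelling is greater than $\bar x$, which is impossible. So the run uses only tight transitions. Let $\bar\jmath$ be the least rank that occurs infinitely often along it, and let $\bar b$ be the verdict of $\bar x$. Then
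\begin{equation}
\label{eq:yes}
\mathcal{R}_{j,\bar b}\text{ accepts for every } j\ge\bar\jmath.
\end{equation}

Now let $q_0q_1\dots$ be an accepting run with only tight transitions on a labelling $x$ of verdict $1-\bar b$. Then $x\prec\bar x$. By (b), $\best_t(q_t)\prec\best_t(\bar q_t)$ for all large $t$. So the rank of $q_t$ eventually exceeds that of $\bar q_t$, which is eventually at least $\bar\jmath$. Hence
\begin{equation}
\label{eq:no}
\mathcal{R}_{j,1-\bar b}\text{ rejects for every } j\le\bar\jmath.
\end{equation}

\emph{The DPA.} By \eqref{eq:yes} and \eqref{eq:no}, we have $\bar b=1$ iff there is a $j$ such that $\mathcal{R}_{j,1}$ accepts and $\mathcal{R}_{j,0}$ rejects. Lemma~\ref{lem:bool} turns this condition into a runner DPA with $2^{O(m^2\log m)}$ states and $O(m^2)$ priorities. Its cascade with the bed automaton is the required DPA.
\end{proof}

\subsection{Constructing the DPA}

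\begin{theorem}
\label{thm:dpa}
Every $\varphi\in\NLTL[\Ops]$ of size $n$ has an equivalent DPA with $2^{2^{O(n^2)}}$ states if $\Ops$ is in Class II, and with $2^{2^{O(n^3)}}$ states if $\Ops$ is in Class III. In both cases the number of states is also $2^{2^{O(\len(\varphi))}}$, and there are $2^{O(n^3)}$ priorities.
\end{theorem}
\begin{proof}
We use the notation of Section~\ref{sec:setup} and let $h\coloneqq g+1$. By Lemmas~\ref{lem:local} and~\ref{lem:checks} and the product construction, the formula
\[
\snd_1\land\dots\land\snd_g\land(x^h\to\beta_h)
\]
has an NBA $\mathcal{A}$ with $m=2^{O(hkn)}=2^{O(kn^2)}$ states.

Given $w$, let $\bar x$ consist of the true labelling and a last track $b111\dots$, where $b=1$ iff $w\models\varphi$. Then $\mathcal{A}$ accepts $(w,\bar x)$. Suppose that it also accepts $(w,x)$ with $x\neq\bar x$, and let $i$ be the first track on which the two differ. The formula $\beta_i$ has the same truth values under both labellings. The $i$th conjunct therefore forces $x^i\le\bar x^i$ at every position, so $x\prec\bar x$. Thus $\bar x$ is the greatest accepted labelling, and Lemma~\ref{lem:lex} gives a DPA for $\varphi$ with $2^{2^{O(kn^2)}}$ states and $2^{O(kn^2)}$ priorities.

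For the bound in terms of length, fix one occurrence of each $\theta_i$. The formulae $\beta_i$ then correspond to disjoint parts of the syntax tree of $\varphi$, so their lengths sum to $O(\len(\varphi))$. The second bounds in Lemmas~\ref{lem:local} and~\ref{lem:checks} give $m=2^{O(\len(\varphi))}$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

As in the classical lower bounds for $\LTL$~\cite{KV05,KR10}, our words first describe a set $D$ and then ask about an element $y$. The work lies in making the universe of elements as large as each class permits.

\subsection{The Probe Formula}

Propositions $a_1,a_2,\dots$ give each letter an \emph{address}. Below $\N$, the current letter can be compared with the letter at the origin, a device also used in~\cite{LMS02,Web09}. With two further propositions $\ask$ and $\fin$, we define
\[
\orig(p)\coloneqq\On(p\land\neg\Y\top),\qquad
\same\coloneqq\bigwedge_i\big(a_i\leftrightarrow\orig(a_i)\big),\qquad
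\chi\coloneqq\N\F(\ask\land\same\land\Hi\neg\fin).
\]
The addresses will encode pairs from a set $K\times V$ using $O(n)$ bits, so $\chi$ has length $O(n)$.

For a function $y\in V^K$, the \emph{query} $v_y$ has one letter carrying $\ask$ for each address $(i,c)$ with $c\neq y(i)$, followed by the letter $\{\fin\}$. A \emph{data letter} carries neither $\ask$ nor $\fin$. Consider a data letter with address $(i,c)$ that is followed by zero or more data letters and then by $v_y$. At this letter,
\begin{equation}
\label{eq:probe}
\chi\text{ holds}\quad\text{iff}\quad c\neq y(i).
\end{equation}

A \emph{block} is an interval whose first position satisfies $\fst$ and whose last position satisfies $\lst$. Here $\fst$ and $\lst$ are formulae without temporal operators, the blocks of a word are disjoint, and $\fst$ and $\lst$ hold nowhere else. Let $\pi$ be a $\pLTL$ formula whose value is constant on each block, and let $\xi=\N\psi$ with $\psi\in\pLTL$. For $\Ops$ in Class IV, we let $\hit(\pi,\xi)$ be the first applicable formula among
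\[
\begin{array}{ll}
\G\big(\fst\land\pi\to(\neg\lst)\U\xi\big) & \text{if }\U\in\Ops,\\[2pt]
\G\big(\lst\land\pi\to(\neg\fst)\Si\xi\big) & \text{if }\F,\Si\in\Ops,\\[2pt]
\G\big(\fst\land\pi\to\N\F(\xi\land\neg\Y\On\lst)\big) & \text{if }\F,\N\in\Ops.
\end{array}
\]
In each case the formula belongs to $\NLTL[\Ops]$, and it says that every block satisfying $\pi$ contains a position satisfying $\xi$.

\subsection{Lower Bounds for LDBA}

An LDBA could guess a single query in advance. We prevent this by repeating the test forever, so that the deterministic part has to perform it; compare the lower bound for $\LTL$ in~\cite{SEJK16}.

\begin{lemma}
\label{lem:fool}
Let $I$ be a non-empty finite set, let $u_D$ be a finite word for each $D\subseteq I$, and let $v_y$ be a non-empty finite word for each $y\in I$. Let $L$ be a language such that, for all sequences $D_1,y_1,D_2,y_2,\dots$,
\[
u_{D_1}v_{y_1}u_{D_2}v_{y_2}\dots\in L\quad\text{iff}\quad y_j\notin D_j\text{ for all }j.
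\]
Then every LDBA for $L$ has at least $2^{|I|}$ states.
\end{lemma}
\begin{proof}
Call $u_Dv_y$ a \emph{good round} if $y\notin D$. Consider the graph on $Q_d$ with an edge from $q$ to $\delta(q,u)$ for every good round $u$. Every state can be led into a bottom strongly connected component, which it then never leaves. Treating the states one after another, we obtain a non-empty product $z$ of good rounds that leads every state of $Q_d$ into a bottom component.

An accepting run on $z^\omega\in L$ enters $Q_d$. After some prefix $z^j$ it is therefore in a state $q$ of a bottom component, and $z^\omega$ is accepted from $q$. Suppose that $\delta(q,u_D)=\delta(q,u_{D'})$ and $y\in D'\setminus D$. Since $u_Dv_y$ is a good round, some product $z'$ of good rounds leads from $\delta(q,u_Dv_y)$ back to $q$. Then the automaton accepts $z^ju_{D'}v_yz'z^\omega$, which is not in $L$. So the states $\delta(q,u_D)$ are pairwise distinct.
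\end{proof}

\begin{proposition}
\label{prop:lowerldba}
For every $n\ge1$ there is a formula in $\NLTL[\Ops]$ of size $O(n)$ for which every equivalent LDBA has at least
\begin{enumerate}
\item $2^{2^n}$ states, for arbitrary $\Ops$;
\item $2^{2^{n^2}}$ states, if $\Ops$ is in Class III;
\item $2^{2^{2^n}}$ states, if $\Ops$ is in Class IV. This formula also has length $O(n)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:fool} three times. For the known bound in 1, let $I=\{0,1\}^n$. The word $u_D$ lists the addresses in $D$ on data letters, and $v_y$ is, in this case only, a single letter with address $y$ carrying $\ask$. The formula is
\[
\G\Big(\neg\ask\to\neg\bigwedge_{i\in[n]}\big(a_i\leftrightarrow(\neg\ask)\U(\ask\land a_i)\big)\Big).
\]

For 2 and 3, let $I=V^K$, let $v_y$ be the query for $y$, and let $\fst$ and $\lst$ be propositions. The word $u_D$ has one block for each $f\in D$, made of $|K|$ data letters with the addresses $(i,f(i))$ for $i\in K$. By \eqref{eq:probe}, in a round $u_Dv_y$ the block of $f$ contains a position satisfying $\chi$ iff $f\neq y$. So it suffices to express that every block contains such a position.

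For 2, take $K=[n]$ and $V=\{0,1\}^n$, so that $|I|=2^{n^2}$. Depending on whether $\X$ or $\Y$ is available, we use
\[
\G\Big(\fst\to\bigvee_{0\le i<n}\X^i\chi\Big)\qquad\text{or}\qquad\G\Big(\lst\to\bigvee_{0\le i<n}\Y^i\chi\Big).
\]
For 3, take $K=\{0,1\}^n$ and $V=\{0,1\}$, so that $|I|=2^{2^n}$, and use $\hit(\top,\chi)$.
\end{proof}

\subsection{Lower Bounds for DPA}

The proof of Theorem~\ref{thm:dpa} loses a factor $n$ in the top exponent by handling all the formulae $\theta_i$ at once. This loss is unavoidable. A chain of $n$ nested $\F$ operators can select a branch in a tree of depth $n$, and a deterministic automaton must remember all the leaves until it learns which branch is selected.

\begin{proposition}
\label{prop:lowerdpa}
For every $n\ge1$ there is a formula in $\NLTL[\Ops]$ of size $O(n)$ for which every equivalent DPA has at least $2^{2^{n^2}}$ states if $\Ops$ is in Class II, and at least $2^{2^{n^3}}$ states if $\Ops$ is in Class III.
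\end{proposition}
\begin{proof}
Let $k=1$ in Class II and $k=n$ in Class III. Take $K=[n]\times[k]$ and $V=\{0,1\}^n$. With $W\coloneqq V^k$, we view an element of $I\coloneqq V^K$ as a tuple $y=(y_1,\dots,y_n)\in W^n$. Note that $|I|=2^{kn^2}$.

Consider the tree whose nodes at level $j\in\{0,\dots,n\}$ are the tuples in $W^j$. The \emph{header} of a node $(c_1,\dots,c_j)$ with $j\ge1$ consists of $k$ data letters with the addresses $((j,i),c_j(i))$ for $i\in[k]$. One of these letters, the \emph{marker} of the node, also carries a proposition $\mathit{mk}_j$. If $\X\in\Ops$, the marker is the first letter and $\tau\coloneqq\bigwedge_{0\le i<k}\X^i\neg\chi$. Otherwise it is the last letter and $\tau\coloneqq\bigwedge_{0\le i<k}\Y^i\neg\chi$. In Class II this is just $\neg\chi$.

For $D\subseteq I$, the word $u_D$ lists all headers in post-order, so that each header comes directly after the headers of its descendants. The markers of the leaves in $D$ carry an additional proposition $d$. Define
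\[
\zeta_1\coloneqq\mathit{mk}_1\land\tau,\qquad
\zeta_j\coloneqq\mathit{mk}_j\land\tau\land\F\zeta_{j-1}\quad(1<j\le n),\qquad
\varphi\coloneqq\F\big(\zeta_n\land\neg\F(\zeta_n\land d)\big).
\]
The formula $\varphi$ belongs to $\NLTL[\Ops]$ and has size $O(n)$.

Consider the word $u_Dv_y\varnothing^\omega$. By \eqref{eq:probe}, $\tau$ holds at the marker of $(c_1,\dots,c_j)$ iff $c_j=y_j$. We claim that the last position satisfying $\zeta_j$ is the marker of $(y_1,\dots,y_j)$. For $j=1$ it is the only such position. For $j>1$, by induction, $\zeta_j$ holds exactly at the markers of those nodes at level $j$ that end in $y_j$ and are listed before $(y_1,\dots,y_{j-1})$. One of them is the child $(y_1,\dots,y_j)$. The others are listed before the whole subtree of $(y_1,\dots,y_{j-1})$, which proves the claim.

The formula $\varphi$ thus holds iff the marker of the leaf $y$ does not carry $d$. That is,
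\begin{equation}
\label{eq:index}
u_Dv_y\varnothing^\omega\models\varphi\quad\text{iff}\quad y\notin D.
\end{equation}
Hence the $2^{|I|}$ words $u_D$ lead a DPA for $\varphi$ to pairwise distinct states.
\end{proof}

\begin{remark}
\label{rem:gfm}
Quantitative analysis of MDPs uses automata that are \emph{good for MDPs}~\cite{HPSSTW20}: on every finite MDP, their transitions can be chosen from the history so far without lowering the maximal probability of acceptance. The bounds of Proposition~\ref{prop:lowerdpa}, less one, hold for all such B\"uchi automata. Indeed, for $D\neq I$, take the Markov chain that emits $u_D$, then draws $y\notin D$ uniformly, and emits $v_y\varnothing^\omega$. The automaton must accept with probability one. So some state reached on $u_D$ accepts $v_y\varnothing^\omega$ for every $y\notin D$, and by \eqref{eq:index} for no $y\in D$. These states are pairwise distinct. The advantage of LDBA in Classes II and III is therefore lost if they must be good for MDPs.
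\end{remark}

We can now collect the bounds.

\begin{theorem}
\label{thm:main}
Let $\Ops\subseteq\{\X,\F,\U,\Y,\On,\Si,\N\}$. The numbers of states needed by LDBA and by DPA, in the worst case over all formulae in $\NLTL[\Ops]$ of size at most $n$, are as given in Table~\ref{tab:main}. For formulae of length at most $\ell$, both numbers are $2^{2^{O(\ell)}}$ in Classes I--III and $2^{2^{2^{\Theta(\ell)}}}$ in Class IV.
\end{theorem}
\begin{proof}
The upper bounds are Propositions~\ref{prop:classI} and~\ref{prop:general} and Theorems~\ref{thm:ldba} and~\ref{thm:dpa}. The lower bounds are Propositions~\ref{prop:lowerldba} and~\ref{prop:lowerdpa}. Lemma~\ref{lem:project} with $g=0$ transfers upper bounds from DPA to LDBA, and lower bounds from LDBA to DPA. For the last sentence we also use $|\varphi|\le\len(\varphi)$.
\end{proof}

\section{Synthesis and Probabilistic Model Checking}
\label{sec:complexity}

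We now show that the third exponential in Class IV cannot be avoided by using other algorithms. In the \emph{realizability problem}, the propositions are divided between an environment and a system, which set them in this order at each step. The question is whether the system can guarantee that the resulting word satisfies $\varphi$. In the \emph{MDP problem}, we are given a finite labelled MDP, a formula $\varphi$, a rational threshold, and a relation $>$ or $\ge$. The question is whether the maximal probability of $\varphi$ stands in this relation to the threshold.

The reduction below numbers tape cells by a two-level counter in the style of Stockmeyer~\cite{Sto74}.

\begin{lemma}
\label{lem:hard}
If $\Ops$ is in Class IV, both problems are 3EXPTIME-hard for $\NLTL[\Ops]$.
\end{lemma}
\begin{proof}
By~\cite{CKS81}, every language in 3EXPTIME is decided by a one-tape alternating machine $M$ that uses $2^{2^n}$ cells, where $n\ge1$ is polynomial in the input length. We may assume that every configuration has two successors, and that every computation reaches an accepting or a rejecting configuration, which then repeats forever. A configuration is written as one symbol per cell, with the state included in the symbol under the head. The next symbol of a cell is a fixed function of its own symbol, those of its neighbours, and two choice bits $c_\exists$ and $c_\forall$. The state determines which bit is used.

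\emph{The specification.} The environment controls $c_\forall$ and $\ask$. The system controls the address $a_1,\dots,a_n$, a bit $b$, the bit $c_\exists$, and propositions whose every valuation encodes a symbol. Let $\fst\coloneqq\bigwedge_i\neg a_i$ and $\lst\coloneqq\bigwedge_i a_i$. The formula $\varphi$ is the conjunction of four conditions.
\begin{enumerate}
\item[(C1)] The address of position $t$ is $t\bmod 2^n$. This divides the word into blocks of length $2^n$. The \emph{number} of a block is given by its bits $b$, least significant first. Its \emph{symbol} is the one at its first position.
\item[(C2)] The block numbers count modulo $2^{2^n}$, starting from $0$. This divides the word into \emph{rows} of $2^{2^n}$ blocks. The choice bits of a row are those at its first position.
\item[(C3)] The first row is the initial configuration, and no block's symbol contains the rejecting state.
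\item[(C4)] Call the first block whose last position carries $\ask$ the \emph{challenged} block. If it exists and is not in the first row, then its symbol is the one prescribed by the preceding row and that row's choice bits.
\end{enumerate}

\emph{Expressing the conditions.} In expressing each condition we may assume the earlier ones. The start of a block with number $0$ is defined by $\mathit{new}\coloneqq\fst\land\big((\neg b)\U(\neg b\land\lst)\big)$. Condition (C1) is the usual $n$-bit counter. Condition (C3) fixes the symbols of the blocks holding the input, requires blanks from there until $\mathit{new}$ holds, and forbids certain symbols everywhere. Both are $\pLTL$ formulae of polynomial length. Condition (C2) is
\[
\mathit{new}\land\G\Big(\N\X\big((\neg\same)\U(\same\land b)\big)\leftrightarrow\neg(b\leftrightarrow\mathit{carry})\Big),
\qquad \mathit{carry}\coloneqq\fst\lor\Y\big(b\Si(b\land\fst)\big).
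\]
Here the subformula rooted with $\N$ reads the corresponding bit of the next block.

For (C4), let $e\coloneqq\ask\land\lst$ and
\[
\xi\coloneqq\N\Big((\neg e)\U\big(\same\land\neg(b\leftrightarrow\orig(b))\land((\neg\lst)\U e)\big)\Big).
\]
At a position before the challenged block, $\xi$ holds iff the challenged block has a different bit $b$ at the same address. Let $\pi$ say the following about the block $B$ containing the current position: the challenged block exists, it lies in the row after that of $B$, and its symbol differs from the next symbol computed for $B$. This is a first-order property over the order of positions and the predicates $\fst$, $\lst$, $\mathit{new}$, $\ask$, $c_\exists$, $c_\forall$, and the symbol propositions. Its defining formula depends only on $M$. By Kamp's theorem~\cite{Kam68}, every first-order formula over words with one free variable has a $\pLTL$ equivalent. So $\pi$ is obtained by substituting $\fst$, $\lst$, and $\mathit{new}$ into a fixed $\pLTL$ formula.

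Now $\hit(\pi,\xi)$ says that no block satisfying $\pi$ has the same number as the challenged block, which is (C4). Thus $\varphi$ belongs to $\NLTL[\Ops]$ and can be written down in polynomial time.

\emph{Correctness.} If $M$ accepts, the system writes the computation determined by the choice bits, choosing $c_\exists$ by a winning strategy of the existential player. All four conditions hold.

If $M$ rejects, the environment keeps track of the computation determined by the choice bits, and chooses $c_\forall$ by a winning strategy of the universal player. It raises $\ask$ only at the end of the first block whose symbol deviates from this computation. Suppose that (C1) and (C2) hold. If no block deviates, the rejecting state appears and (C3) fails. If the first deviation is in the first row, then (C3) fails, and if it is in a later row, then (C4) fails. So $\varphi$ is not realizable. Moreover, in all cases, including a failure of (C1) or (C2), the play has a finite prefix none of whose extensions satisfies $\varphi$.

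\emph{MDPs.} Let $p_1,\dots,p_j$ be the propositions, with those of the environment first. An MDP with $O(j)$ states spells out each letter in $j+1$ steps: one step labelled $\mathit{tick}$, followed by $j$ steps that give the values of $p_1,\dots,p_j$ through a proposition $\mathit{bit}$. The environment's values are fair coin tosses, and the controller chooses the others. In $\varphi$ we replace $p_i$ by $\X^i\mathit{bit}$, $\X$ by $\X^{j+1}$, $\F\psi$ by $\F(\mathit{tick}\land\psi)$, and $\psi\U\zeta$ by $(\mathit{tick}\to\psi)\U(\mathit{tick}\land\zeta)$. We treat $\Y$, $\On$, and $\Si$ likewise. The new formula has polynomial length and the same operators above $\N$, and it holds iff the word that is spelled out satisfies $\varphi$.

If $M$ accepts, its maximal probability is $1$. If $M$ rejects, every deterministic strategy produces one of the above prefixes with positive probability. Deterministic strategies attain the maximal probability of an $\omega$-regular property~\cite{BK08}, so the maximum is below $1$.
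\end{proof}

\begin{theorem}
\label{thm:complexity}
The realizability problem and the MDP problem for $\NLTL[\Ops]$ are 2EXPTIME-complete if $\Ops$ is in Class I, II, or III, and 3EXPTIME-complete if $\Ops$ is in Class IV.
\end{theorem}
\begin{proof}
The DPA of Propositions~\ref{prop:classI} and~\ref{prop:general} and Theorem~\ref{thm:dpa} can be built in time polynomial in $\len(\varphi)$ and the stated bounds on their states. A parity game with $s$ positions and $c$ priorities is solvable in time $s^{O(c)}$, and maximal probabilities in the product of an MDP and a DPA are computable in polynomial time~\cite{BK08}. This gives the upper bounds. Both problems are 2EXPTIME-hard already for $\LTL$~\cite{Ros92,CY95}, and Lemma~\ref{lem:hard} covers Class IV.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have determined how far the bounds of Lidell and Piterman~\cite{LP26} extend to the ``now'' operator, for every set of operators allowed above it. Doubly exponential translations exist exactly in Classes I--III, which include the common pattern of restarting a $\pLTL$ requirement at every reset. Within this range, the worst-case sizes of LDBA and DPA differ as soon as $\F$ is allowed above $\N$. In Class IV, both the automata and the decision problems require a third exponential.

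We leave two questions open. The LDBA of~\cite{LP26} are initial-deterministic, meaning that their only non-deterministic step is the jump to the accepting part, whereas those of Theorem~\ref{thm:ldba} guess several times. We do not know whether initial-deterministic automata can achieve the same bounds. It would also be useful to attain the bounds for Classes II and III by a construction whose states are formulae, so that the simplifications available in semantic translations can be applied.

\end{document}
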